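# Fitting the Temporal 1-Form to a Chaotic Oscillator: A Sharp Logarithmic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many oscillators are chaotic, and the least-squares phase estimator of Wilshin, Kvalheim, Scott and Revzen can be run on them unchanged. For a limit cycle its mean-square residual is $O(\kappa)$ at noise variance $\kappa$. We determine how much of this guarantee survives for a smooth flow with an ergodic hyperbolic SRB measure and an angle that diffuses normally at rate $\sigma^2>0$. In dimension three, let the Lyapunov exponents be $\lambda_u,0,-\lambda_s$ and put $c_*=\sigma^2\lambda_u\lambda_s/(\lambda_u+\lambda_s)$. Among closed forms with the same circulation as the angle, the best residual is asymptotically: (i) $c_*/\log M$ for forms of norm at most $M$; (ii) $2c_*/\log(1/\kappa)$ when both states and velocities are noisy; (iii) $2c_*/\log N$, in the local minimax sense, for estimators using $N$ samples with Gaussian noise, even if the equations are known up to an affine change of coordinates; (iv) between $c_*/(2\log m)$ and $c_*/\log m$ for full Fourier–polynomial series of order $m$. Rates (i)–(iii) hold up to explicit constants in every dimension. The hypotheses hold for the classical Lorenz attractor with any smooth angle of nonzero mean frequency.

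## I. Phase beyond the limit cycle

Phase models are used for chemical, electronic and biological rhythms, including rhythms that never repeat exactly [3, 4]. An exponentially stable limit cycle has an asymptotic phase $\phi$ [2]. Its differential, the "Temporal 1-Form", is the unique closed form with $\langle d\phi,f\rangle=\omega$, where $f$ is the vector field and $\omega$ the frequency.

Wilshin, Kvalheim, Scott and Revzen [1] estimate $d\phi$ by fitting this equation to pairs of states and velocities. Their Theorem 2 bounds the large-sample mean-square residual of a minimizer by $O(M^2\kappa)$, where $M$ bounds the forms and $\kappa$ the noise variance.

The fit never checks that the motion is periodic. Nor does chaos obviously defeat it, since closed forms with arbitrarily small residual exist for every ergodic flow. We ask how far the guarantee can be extended. For the chaotic oscillators described next, the answer is a logarithmic law, with an exact constant in three dimensions. Precise statements and all proofs are in the supplemental information (SI).

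## II. Differential equations

Consider a smooth system $\dot x=f(x)$ in $\mathbb R^n$ and a smooth angle $\theta$ defined near its attractor. We make two assumptions.

First, the states are distributed according to an ergodic hyperbolic Sinai–Ruelle–Bowen (SRB) measure $\mu$. Second, the unwrapped angle diffuses normally: its increment over a long time $t$ has mean $\omega t$, has variance asymptotic to $\sigma^2t$ with $\sigma>0$, and obeys the central limit theorem.

We do not assume uniform hyperbolicity or any rate of mixing, and the attractor may contain equilibria. In the rest of the main text $n=3$, the exponents are $\lambda_u>0>-\lambda_s$, and
$$c_*=\frac{\sigma^2}{1/\lambda_u+1/\lambda_s}.$$

## III. Estimating phase by least squares

As in [1], candidate forms consist of a fixed circulation and an exact correction, $\beta=d\theta+du$. The candidate phase is $\theta+u$, and its residual is
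$$J(\beta)=\int\big(\langle\beta,f\rangle-\omega\big)^2\,d\mu .\tag{1}$$
All candidates have mean frequency $\omega$. Thus $J$ is the variance of the instantaneous frequency, and nothing is gained by also fitting the constant.

## IV. The optimal form

The following picture guides the proofs. A form of norm $M$ resolves distances of about $1/M$. A typical state known to that accuracy determines its trajectory on the window
$$-\frac{\log M}{\lambda_s}\le t\le\frac{\log M}{\lambda_u}.\tag{2}$$
Averaging the unwrapped $\theta(x(t))-\omega t$ over a window of length $T$ gives a phase with residual about $\sigma^2/T$. For the window (2) this is $c_*/\log M$. The average can be too steep at atypical states, but it can be repaired at no leading-order cost (Lemma 5).

The main work is to show that nothing does better. Increments of any competing phase become independent when they are more than one window apart. These increments must nevertheless reproduce the diffusion of $\theta$, and this forces their variance to be large (Lemma 3).

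## V. Performance of the best possible fit

### A. Bounded forms

The least residual at norm $M$ is $(c_*+o(1))/\log M$ (Theorem 1). Reaching a residual $\varepsilon$ therefore takes norm $\exp((c_*+o(1))/\varepsilon)$. Every asymptotically optimal phase agrees to leading order with the average over (2), up to a constant. Its deviation from $\theta$ is asymptotically Gaussian, of size $\sqrt{\log M}$ (Theorem 5).

### B. Noisy data

Add independent noise of variance of order $\kappa$ to states and velocities, the state noise having a continuous, compactly supported density. The least large-sample cost is then $(2c_*+o(1))/\log(1/\kappa)$, with no restriction on norm or basis (Theorem 2). For a limit cycle it is $O(\kappa)$.

### C. Other estimators

Abandoning least squares does not remove the logarithm. Suppose the system is known up to an affine change of coordinates of size $N^{-1/2}$, and $N$ samples with Gaussian noise are observed. The minimax residual is $(2c_*+o(1))/\log N$ (Theorem 3). For a limit cycle it is $O(1/N)$.

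### D. Series expansions

With exact data and unconstrained coefficients, the full Fourier–polynomial series of order $m$ has least residual between $(\sigma^2\lambda_u/2-o(1))/\log m$ and $(c_*+o(1))/\log m$ (Theorem 4). The constants differ by a factor of less than two. The lower bound covers the series of [1] for any fixed smooth rectification.

### E. The Lorenz attractor

Both assumptions hold for the Lorenz equations at the classical parameters whenever $\omega\ne0$ (SI sec. 7). The usual numerical values $\lambda_u\approx0.91$ and $\lambda_s\approx14.6$ give $c_*\approx0.85\,\sigma^2$.

## VI. Conclusion

The guarantees of [1] cannot be extended to these chaotic oscillators at any polynomial rate, by changing either the basis or the estimator. They extend at a logarithmic rate, set by phase diffusion and the Lyapunov exponents.

Two constants remain undetermined: the one for series of order $m$, and the one for flows with several distinct positive or negative exponents. In both cases we prove explicit upper and lower bounds of the same order.

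# Supplemental Information (SI)

## 1. The Temporal 1-Form and earlier work

The estimator of [1], like the regression and neural-network methods of [5–7], is designed for limit cycles. For chaotic oscillators the closest work is that of Schwabedal, Pikovsky, Kralemann and Rosenblum [4]. They define optimal isophases as sections whose return times are as constant as possible, and compute them for the Rössler and Lorenz systems. Approximate phases also underlie the synchronization theories of [8, 9]. We know of no earlier rate or lower bound for the quality of an optimal chaotic phase.

Making an angle more uniform by time averaging is classical [10]. Approximate Livšic theorems [11] solve the same cohomological equation up to a small error when the periodic obstructions are small. Here the obstruction is fixed and the norm of the solution grows. Logarithmic windows such as (2) are familiar from dissipation times [12] and from quasimodes in quantum chaos [13].

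Several ideas in the proofs are borrowed. Lemma 2 combines Hopf's argument with Eagleson's change of measure [14]. The last step of Lemma 3 is an elementary form of an inequality of Boas and Kac [15]. Lemma 6 uses Young's dimension argument [16], and Theorem 4 uses Taylor approximation of curves in the manner of Yomdin [17].

## 2. Assumptions about the dynamics

Let $X\subset\mathbb R^n$ be open. Let the vector field $f$ on $X$ and the angle $\theta:X\to\mathbb R/2\pi\mathbb Z$ be $C^\infty$. Let $\mu$ be an ergodic invariant probability measure with compact support, and let $K\subset X$ be a compact neighborhood of that support. We cut off $f$ away from $K$, so that its flow $\Phi_t$ is defined on $\mathbb R^n$ and is the identity outside a compact subset of $X$.

Put
$$\omega=\int\langle d\theta,f\rangle\,d\mu,\qquad h=\langle d\theta,f\rangle-\omega,\qquad S_t=\int_0^t h\circ\Phi_s\,ds\quad(t\in\mathbb R),$$
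with $h=-\omega$ outside $X$. Write $\dot u=\langle du,f\rangle$. Then
$$S_t\circ\Phi_s=S_{s+t}-S_s,\qquad \dot S_t=h\circ\Phi_t-h,\qquad \int\dot u\,d\mu=0 .$$
Functions are regarded as random variables under $\mu$, and $\|\cdot\|_2$ is the $L^2(\mu)$ norm. **Sections 3–6 assume the following.**

**(A1)** The measure $\mu$ has positive and negative Lyapunov exponents, and zero is a simple exponent. Its conditional measures on unstable manifolds are absolutely continuous.

**(A2)** For some $\sigma>0$, $S_t/\sqrt t\Rightarrow N(0,\sigma^2)$ and $\|S_t\|_2^2/t\to\sigma^2$ as $t\to\infty$.

By (A1) and ergodicity, $f\neq0$ almost everywhere and $f$ spans the neutral direction. By (A2), the variables $S_t^2/|t|$, $t\ne0$, are uniformly integrable.

Let $\lambda_u\le\Lambda_u$ be the smallest and largest positive exponents. Let $\lambda_s\le\Lambda_s$ be the smallest and largest moduli of negative exponents. Define
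$$\underline c=\frac{\sigma^2}{1/\lambda_u+1/\lambda_s},\qquad \overline c=\frac{\sigma^2}{1/\Lambda_u+1/\Lambda_s}.$$
For $n=3$ both equal $c_*$. We write $A\to[a,b]$ to mean $a\le\liminf A\le\limsup A\le b$.

The admissible forms are $\mathcal A=\{d\theta+du:u\in C^1(\mathbb R^n)\}$. We also write (1) as $J(u)=\|h+\dot u\|_2^2$.

If $g$ is an affine map close to the identity, then $\theta\circ g-\theta$ is small, hence real valued, on a fixed neighborhood of $\operatorname{supp}\mu$. For $\beta\in\mathcal A$, the pullbacks $g^*\beta$ and their averages therefore agree with elements of $\mathcal A$ on a fixed neighborhood of $\operatorname{supp}\mu$.

## 3. Review of the results used

**(F1) Invariant manifolds** [18]. Almost every $x$ has $C^\infty$ discs $W^u_{\rm loc}(x)$ and $W^s_{\rm loc}(x)$ tangent to its unstable and stable spaces. Their images under $\Phi_{-t}$ and $\Phi_t$ respectively have intrinsic diameters at most $e^{-\lambda_ut+o(t)}$ and $e^{-\lambda_st+o(t)}$. The discs vary continuously in the $C^1$ topology on compact sets of positive measure, called Pesin blocks.

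**(F2) Absolute continuity** [18, 19]. Holonomy along the stable discs of a Pesin block, between nearby smooth transversals, preserves sets of zero volume in both directions.

**(F3) SRB measures** [20]. The unstable conditional measures are equivalent to leaf volume. In particular, a $\mu$-null set has zero volume in almost every unstable manifold. The entropy is the sum of the positive exponents. For $n=3$, Ruelle's inequality for the reversed flow then gives $\lambda_u\le\lambda_s$.

**(F4) Ergodic times** [21]. The map $\Phi_{t_0}$ is ergodic for all but countably many $t_0$.

**(F5) Local entropy** [22]. Let $\mathsf h$ be the entropy. For each $\varepsilon>0$ there is $\delta>0$ such that, for large $T$ and all $x$ outside a set of measure $\varepsilon$,
$$\mu\{y:|\Phi_ty-\Phi_tx|\le\delta\text{ for }0\le t\le T\}\le e^{-(\mathsf h-\varepsilon)T}.$$
By invariance, any interval of length $T$ may replace $[0,T]$.

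**(F6) Algebraic sets** [23]. Within a fixed ball, the $\rho$-neighborhood of the zero set of a nonzero polynomial of degree $O(m)$ has volume $O(m\rho)$, provided $m\rho=O(1)$.

**(F7) Jackson's theorem** [24]. For $k\ge2$ and $u\in C^k(\mathbb R^n)$ there is a polynomial $P$ of degree at most $m$ with $\|u-P\|_{C^1(K)}\le C_{k,K}\,m^{1-k}\|u\|_{C^k}$.

## 4. Independence of past and future

We first splice the past of one random trajectory to the future of an independent one.

**Lemma 1.** *There are random points $p,q,p',q'$ and a random time $\tau\in[-1,1]$ such that:*

1. *$p$ and $q$ are independent and lie in a Pesin block;*
2. *$p'\in W^u_{\rm loc}(p)$, $q'\in W^s_{\rm loc}(q)$ and $q'=\Phi_\tau p'$;*
3. *the laws of $p$, $p'$ and $q'$ are absolutely continuous with respect to $\mu$.*

*Proof.* Take a Pesin block $\Pi$ on which $f$ spans the neutral direction, and put
$$V(p)=\bigcup_{|\tau|<\tau_0}\Phi_\tau W^u_{\rm loc}(p).$$
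Shrink the discs, then $\tau_0\le1$, and then $\Pi$, keeping $\mu(\Pi)>0$. By transversality, each $V(p)$ is then an embedded disc that meets each $W^s_{\rm loc}(q)$ in one transverse point, for $p,q\in\Pi$.

Almost every point of $\Pi$ spends positive time in $\Pi$ during $(-\tau_0,\tau_0)$. By (F3), for some $p_0\in\Pi$ such points have positive volume in $W^u_{\rm loc}(p_0)$. Hence $\Pi\cap V(p_0)$ has positive volume in $V(p_0)$.

Draw $q$ from normalized volume on this set, and independently draw $p$ from $\mu(\cdot\mid\Pi)$. Let $q'=\Phi_\tau p'$ be the point of $V(p)\cap W^s_{\rm loc}(q)$, with $p'\in W^u_{\rm loc}(p)$. By (F2), the law of $(p',\tau)$ given $p$ is absolutely continuous with respect to leaf volume times length.

Let $\mu(Z)=0$. For each fixed $t$, (F3) shows that $\Phi_{-t}Z$ has zero volume in almost every $W^u_{\rm loc}(p)$. By Fubini's theorem, $p'$ and $q'$ almost surely avoid $Z$. ∎

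Fix these random points. Item 3 and invariance give, for arbitrary times $t_j$,
$$\mu(B_j)\to0\quad\Longrightarrow\quad\Pr(\Phi_{t_j}o\in B_j)\to0\qquad(o=p,p',q').\tag{3}$$
Call a sequence of continuous functions $F_j$

- **slow** if $\sup_{|s|\le1}|F_j\circ\Phi_s-F_j|\to0$ in $\mu$-probability;
- **past** if $F_j(p')-F_j(p)\to0$ in probability;
- **future** if $F_j(q')-F_j(q)\to0$ in probability.

Each property is preserved by a fixed Lipschitz function of finitely many sequences. Slowness is also preserved by arbitrary time shifts.

**Lemma 2.** *Let $F_j$ and $G_j$ be uniformly bounded and slow. If $F_j$ is past and $G_j$ is future, then $\operatorname{Cov}_\mu(F_j,G_j)\to0$.*

*Proof.* Let $H_j$ be uniformly bounded and slow, and let $\psi$ be a probability density with respect to $\mu$. For fixed $T$, slowness gives
$$\int\psi H_j\,d\mu=\int\psi_TH_j\,d\mu+o(1),\qquad \psi_T=\frac1T\int_0^T\psi\circ\Phi_{-s}\,ds .$$
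The ergodic theorem gives $\psi_T\to1$ in $L^1$. Thus $\int\psi H_j\,d\mu-\int H_j\,d\mu\to0$.

Apply this to $F_jG_j$, $F_j$ and $G_j$, with $\psi$ the density of $p'$. Slowness and $q'=\Phi_\tau p'$ also give $G_j(p')-G_j(q')\to0$ in probability. Up to terms $o(1)$, therefore,
$$\int F_jG_j\,d\mu=\mathbb E\,F_j(p')G_j(q')=\mathbb E F_j(p)\;\mathbb E G_j(q)=\int F_j\,d\mu\int G_j\,d\mu .\qquad∎$$

Let $\chi(v)=\min(1,\max(0,v))$ and $a,b>0$. Given scales $L_j\to\infty$, we say that $u_j\in C^1(\mathbb R^n)$ has **horizon** $(a,b)$ if the following holds for every real sequence $c_j$. With
$$F_j=\chi\big((u_j-c_j)/\sqrt{L_j}\big),$$
the sequence $F_j\circ\Phi_{tL_j}$ is future for each $t>a$, and $F_j\circ\Phi_{-tL_j}$ is past for each $t>b$. No bound on the size of $u_j$ is imposed.

**Lemma 3.** *If $u_j$ has horizon $(a,b)$, then*
$$\liminf_{j\to\infty}L_jJ(u_j)\ge\frac{\sigma^2}{a+b}.$$

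*Proof.* We may pass to a subsequence with $L_jJ(u_j)\to I<\infty$. Drop the index $j$, let $c$ be a median of $u$, and put
$$U_t=\frac{u\circ\Phi_{tL}-c}{\sqrt L},\qquad W_t=\frac{S_{tL}}{\sqrt L},\qquad Y_t=W_t+U_t-U_0 .$$
Since $Y_t=L^{-1/2}\int_0^{tL}(h+\dot u)\circ\Phi_s\,ds$, its increments are stationary, have mean zero, and satisfy
$$\|Y_t-Y_s\|_2\le|t-s|\sqrt{LJ(u)} .\tag{4}$$
Together with (A2), this shows that $U_t-U_s$ is bounded in $L^2$ for fixed $s,t$.

The sequences $U_t$ are slow, because $\sup_{|s|\le1}|u\circ\Phi_s-u|\le\int_{-1}^1|\dot u|\circ\Phi_s\,ds$ and $\|\dot u\|_2$ is bounded. The sequences $W_t$ are slow because $h$ is bounded. Since $h$ is Lipschitz, (F1) gives, almost surely,
$$\sup_{t\ge0}|S_t(q')-S_t(q)|+\sup_{t\le0}|S_t(p')-S_t(p)|<\infty .\tag{5}$$
So $W_t$ is future for $t\ge0$ and past for $t\le0$. Fix $a'>a$ and $b'>b$.

*Step 1: $U_0$ is tight.* Suppose that $\mu(U_0>H)\ge\varepsilon$ along a subsequence, with $H=H_j\to\infty$. Apply Lemma 2 to
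$$F=1-\chi(U_{-b'}),\qquad G=\chi(U_{a'}-H+1).$$
Their means are at least $1/2$ and $\varepsilon$. Hence
$$\mu(U_{a'}-U_{-b'}>H-2)\ge\int FG\,d\mu\ge\varepsilon/2-o(1).$$
This contradicts the $L^2$ bound on increments. The lower tail is treated symmetrically.

For a fixed integer $H$, the truncation of $U_t$ to $[-H,H]$ is $\sum_{i=-H}^{H-1}\chi(U_t-i)-H$. Tightness and (3) now show that $U_t$ itself is future for $t>a$ and past for $t<-b$.

*Step 2: distant increments are independent in the limit.* Fix an integer $\nu\ge1$ and put $\delta=(a'+b')/\nu$. Pass to a subsequence along which $(U_{i\delta},W_{i\delta})_{i\in\mathbb Z}$ converges in finite-dimensional distributions. Denote limits by stars, and let
$$\Delta_i=Y^*_{(i+1)\delta}-Y^*_{i\delta}.$$
By (4), $\mathbb E\Delta_i=0$ and $\mathbb E\Delta_i^2\le\delta^2I$.

Let $i'-i\ge\nu+1$. Before the limit, the two corresponding increments have the same joint law as
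$$Y_{-b'}-Y_{-b'-\delta}\quad\text{and}\quad Y_{t+\delta}-Y_t$$
for some $t\ge a'$. The first is past, the second is future, and both are slow. Applying Lemma 2 to bounded Lipschitz functions of them shows that $\Delta_i$ and $\Delta_{i'}$ are independent.

*Step 3: comparison with phase diffusion.* Let $t=k(\nu+1)\delta$. Split $Y^*_t=\sum_{0\le i<k(\nu+1)}\Delta_i$ according to the residue of $i$ modulo $\nu+1$. Each of the $\nu+1$ sums has $k$ orthogonal terms, so
$$\mathbb E(Y_t^*)^2\le(\nu+1)^2k\,\delta^2I .$$
On the other hand, $Y^*_t=W^*_t+U^*_t-U^*_0$, where $W_t^*\sim N(0,\sigma^2t)$ and $U_t^*$ has the law of $U^*_0$. Thus $Y^*_t/\sqrt k\Rightarrow N(0,\sigma^2(\nu+1)\delta)$ as $k\to\infty$. Fatou's lemma gives
$$I\ge\frac{\sigma^2}{(\nu+1)\delta}=\frac{\nu}{\nu+1}\,\frac{\sigma^2}{a'+b'} .$$
Let $\nu\to\infty$, $a'\downarrow a$ and $b'\downarrow b$. ∎

**Lemma 4.** *Suppose that $L_j\to\infty$ and that the functions*
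$$x\longmapsto\sup_{|y-x|\le e^{-L_j}}|u_j(y)-u_j(x)|$$
*are bounded in $\mu$-probability. Then $L_j^{-1/2}u_j\circ\Phi_{tL_j}$ is future for $t>1/\lambda_s$ and past for $t<-1/\lambda_u$. Consequently $\liminf L_jJ(u_j)\ge\underline c$.*

*Proof.* Let $t>1/\lambda_s$. By (F1), almost surely $|\Phi_{tL_j}q'-\Phi_{tL_j}q|\le e^{-L_j}$ for large $j$. The hypothesis and (3) give the future property. The past property follows in the same way from $p'$ and $p$. Hence $u_j$ has horizon $(1/\lambda_s,1/\lambda_u)$, and Lemma 3 applies. ∎

## 5. Construction of nearly optimal forms

For $a,b>0$ and $T=(a+b)L$, define
$$w_L=\frac1T\int_{-aL}^{bL}S_t\,dt .\tag{6}$$
Then $h+\dot w_L=(S_{bL}-S_{-aL})/T$, so (A2) gives
$$LJ(w_L)\to\frac{\sigma^2}{a+b}.\tag{7}$$
By Jensen's inequality, the variables $w_L^2/L$ are uniformly integrable.

**Lemma 5.** *Let $0<a<1/\Lambda_s$ and $0<b<1/\Lambda_u$.*

1. *There are $\gamma>0$ and sets $E_L$ with $\mu(E_L)\to1$ such that $|\Phi_ty-\Phi_tx|\le e^{-\gamma L}$ whenever $x\in E_L$, $|y-x|\le e^{-L}$ and $-aL\le t\le bL$.*
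2. *There are $u_L\in C^\infty(\mathbb R^n)$ such that, for every fixed $k\ge1$,*
$$\limsup_{L\to\infty} LJ(u_L)\le\frac{\sigma^2}{a+b},\qquad\|u_L\|_{C^k}\le e^{kL+o(L)},\qquad\|h+\dot u_L\|_{C^1}\le e^{L+o(L)} .$$

*Proof.* (1) Choose $\Lambda\in(\Lambda_u,1/b)$. By (F4) and the definition of $\Lambda_u$, there is an ergodic time $t_0$ with $\int\log\|D\Phi_{t_0}\|\,d\mu<\Lambda t_0$. For small $\delta$, the function
$$\psi(x)=\log\sup_{B(x,\delta)}\|D\Phi_{t_0}\|$$
also has integral below $\Lambda t_0$. Birkhoff's theorem gives $\sum_{l<i}\psi(\Phi_{lt_0}x)\le C(x)+\Lambda it_0$ for almost every $x$ and all $i$.

By induction and the mean value inequality,
$$|\Phi_{it_0}y-\Phi_{it_0}x|\le e^{C(x)+\Lambda it_0-L}$$
for as long as this bound stays below $\delta$. Since $\Lambda b<1$, the bound is exponentially small in $L$ for $it_0\le bL$. Intermediate times cost a constant factor. The reversed flow handles negative times.

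(2) Choose $H_L\to\infty$ with $H_L\le L$ and $H_L^2\,\mu(E_L^c)\to0$. Let $\tilde w_L$ be $w_L$ truncated to $[-H_L\sqrt L,H_L\sqrt L]$. Uniform integrability gives $\|\tilde w_L-w_L\|_2=o(\sqrt L)$.

Let $v_L$ be the convolution of $\tilde w_L$ with a standard mollifier of radius $e^{-L}$. Then $\|v_L\|_{C^k}\le e^{kL+o(L)}$. The difference $|v_L-\tilde w_L|$ is $O(Le^{-\gamma L})$ on $E_L$, and at most $2H_L\sqrt L$ elsewhere. Hence
$$\|v_L-w_L\|_2\le\varepsilon_L\sqrt L$$
for some positive $\varepsilon_L\to0$.

A second, shorter average turns this into a bound on the residual. Put $s=L\sqrt{\varepsilon_L}=o(L)$ and
$$u_L=\frac1s\int_0^s(S_t+v_L\circ\Phi_t)\,dt,\qquad\text{so that}\qquad h+\dot u_L=\frac{S_s+v_L\circ\Phi_s-v_L}{s}.\tag{8}$$
Replacing $v_L$ by $w_L$ in the last expression gives $s^{-1}\int_0^s(h+\dot w_L)\circ\Phi_t\,dt$. Therefore
$$\sqrt{J(u_L)}\le\sqrt{J(w_L)}+2\sqrt{\varepsilon_L/L},$$
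and (7) gives the first assertion. For $t\le s$, derivatives of $\Phi_t$ and $S_t$ of any fixed order are at most $e^{o(L)}$, by Grönwall's inequality. Both norm bounds now follow from (8). ∎

## 6. Performance of the fitted form

### 6.1 Bounded forms

**Theorem 1.** *Assume (A1) and (A2). As $M\to\infty$,*
$$\log M\cdot\inf\{J(\beta):\beta\in\mathcal A,\ \|\beta\|_{C^0(K)}\le M\}\to[\,\underline c,\overline c\,].$$
*In particular, the limit exists and equals $c_*$ when $n=3$.*

*Remark 1.* The limit is also exact in any dimension if $\lambda_u=\Lambda_u$ and $\lambda_s=\Lambda_s$.

*Proof.* If $\|d\theta+du\|_{C^0(K)}\le M$, then $u$ varies by $O(1)$ on balls of radius $1/M$ centered in $\operatorname{supp}\mu$. Lemma 4 with $L=\log M$ gives the lower bound.

For the upper bound use Lemma 5 with $L=(1-\varepsilon)\log M$. Then let $\varepsilon\downarrow0$, $a\uparrow1/\Lambda_s$ and $b\uparrow1/\Lambda_u$. ∎

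### 6.2 Noisy states and velocities

Let $y\sim\mu$, $\xi$ and $\eta$ be independent. Suppose that $\xi$ has a continuous, compactly supported density $\varpi$ on $\mathbb R^n$, and that $\eta$ has mean zero and identity covariance. The measured pair is
$$x=y+\sqrt\kappa\,\xi,\qquad\dot x=f(y)+\sqrt\kappa\,\eta .$$
The large-sample versions of the observed and unobserved costs of [1] are
$$\widehat J_\kappa(\beta)=\mathbb E\big(\langle\beta(x),\dot x\rangle-\omega\big)^2,\qquad J_\kappa(\beta)=\mathbb E\big(\langle\beta(x),f(x)\rangle-\omega\big)^2 .$$

**Theorem 2.** *Assume (A1), (A2) and this noise model. As $\kappa\to0$,*
$$\log(1/\kappa)\cdot\inf_{\beta\in\mathcal A}\widehat J_\kappa(\beta)\to[\,2\underline c,2\overline c\,].$$
*If $n=3$ and $\beta_\kappa\in\mathcal A$ satisfy $\widehat J_\kappa(\beta_\kappa)=(1+o(1))\inf\widehat J_\kappa$, then also $\log(1/\kappa)J_\kappa(\beta_\kappa)\to2c_*$.*

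*Remark 2.* Here $\mathbb E|\dot x-f(x)|^2=O(\kappa)$, so independent samples satisfy the noise assumptions of [1]. Only the hypothesis on the dynamics has changed.

*Proof.* Averaging over $\eta$ gives
$$\widehat J_\kappa(\beta)=J^0_\kappa(\beta)+\kappa\,\mathbb E|\beta(x)|^2,\qquad J^0_\kappa(\beta)=\mathbb E\big(\langle\beta(x),f(y)\rangle-\omega\big)^2 .\tag{9}$$

*Upper bound.* Take $\beta=d\theta+du_L$ from Lemma 5, with $L=(\frac12-\varepsilon)\log(1/\kappa)$. Both $\|\beta\|_{C^0(K)}$ and the Lipschitz constant of $h+\dot u_L$ are at most $\kappa^{-1/2+\varepsilon+o(1)}$. The last term of (9) is therefore at most $\kappa^{2\varepsilon+o(1)}$, and
$$\langle\beta(x),f(y)\rangle-\omega=(h+\dot u_L)(y)+O(\kappa^{\varepsilon+o(1)}).$$
Conclude as in Theorem 1.

*Lower bound.* Let $\beta=\beta_\kappa$ satisfy $\widehat J_\kappa(\beta)\le1$. Choose a compact $Q\subset\{\varpi>0\}$ with $\Pr(\xi\in Q)\ge1-\varepsilon$. Choose $\delta>0$ with $\varpi\ge\delta$ on the $\delta$-neighborhood of $Q$. Near $\operatorname{supp}\mu$ define
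$$\bar\beta=\mathbb E\big[\beta(\,\cdot+\sqrt\kappa\,\xi)\mid\xi\in Q\big]=d\theta+d\bar u .$$
Jensen's inequality gives $J(\bar\beta)\le J^0_\kappa(\beta)/(1-\varepsilon)$. For $y\in\operatorname{supp}\mu$ and $|y'-y|\le\delta\sqrt\kappa$, translating the variable of integration gives
$$|\bar\beta(y')|\le C\,\mathbb E_\xi|\beta(y+\sqrt\kappa\,\xi)| .$$
The oscillation of $\bar u$ on $B(y,\delta\sqrt\kappa)$ is thus at most $C\sqrt\kappa\,\big(1+\mathbb E_\xi|\beta(y+\sqrt\kappa\xi)|\big)$. By (9), this is bounded in $L^2(\mu)$. Apply Lemma 4 with $e^{-L}=\delta\sqrt\kappa$ and let $\varepsilon\downarrow0$ to obtain
$$\liminf_{\kappa\to0}\ \log(1/\kappa)\,J^0_\kappa(\beta_\kappa)\ge2\underline c .\tag{10}$$

For near-minimizers in dimension three, (9) and (10) force $\kappa\,\mathbb E|\beta_\kappa(x)|^2=o(1/\log(1/\kappa))$. The last assertion follows from
$$\Big|\sqrt{J_\kappa(\beta)}-\sqrt{J^0_\kappa(\beta)}\Big|\le C\sqrt{\kappa\,\mathbb E|\beta(x)|^2}.\qquad∎$$

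### 6.3 Arbitrary estimators

Suppose the system is seen through an unknown affine map $g$ with linear part $A$. The data are
$$x_i=g(y_i)+\xi_i,\qquad\dot x_i=Af(y_i)+\eta_i,\qquad i=1,\dots,N.$$
Here $y_i\sim\mu$, the noises are centered isotropic Gaussians of fixed positive variance, and all these variables are independent. The residual of $\beta$ on the transformed system is $J(g^*\beta)$.

Give affine maps the Euclidean norm of their coefficients, and define
$$\mathcal R_N=\inf_{\widehat\beta}\ \sup_{|g-\mathrm{id}|\le N^{-1/2}}\mathbb E_g\,J(g^*\widehat\beta).$$
The infimum is over all measurable $\mathcal A$-valued estimators, which may use $f$ and $\mu$.

**Theorem 3.** *Assume (A1) and (A2). Then $\mathcal R_N\log N\to[\,2\underline c,2\overline c\,]$.*

*Remark 3.* The lower bound passes to every model that contains these affine images. For a smooth limit cycle, the fixed form $d\phi$ has risk $O(1/N)$ in the same problem.

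*Proof.* For the upper bound, ignore the data and use Lemma 5 with $L=(\frac12-\varepsilon)\log N$. Both $g(y)-y$ and $Af(y)-f(g(y))$ are $O(N^{-1/2})$, so the estimate in Theorem 2 applies.

For the lower bound put $\rho=N^{-1/2}/\log N$ and $g_\gamma=\mathrm{id}+\rho\gamma$, where $\gamma(y)=Gy+\gamma_0$. Let $\mathbb B_s=\{|\gamma|\le s\}$. Let $\mathcal Q(\beta)$ be the average of $J(g_\gamma^*\beta)$ over $\mathbb B_1$.

*Reduction to a fixed form.* Reveal the $y_i$ to the estimator. The log-likelihood ratio of $g_\gamma$ against the identity is $\rho\langle\gamma,Z\rangle+O(N\rho^2)$, uniformly on $\mathbb B_1$. Here $Z$ is a sum of $N$ independent centered vectors with $\mathbb E_{\rm id}|Z|^2=O(N)$. The infimum of the likelihood ratio over $\mathbb B_1$ therefore tends to one in probability. Bounding the supremum over $g$ below by an average gives
$$\mathcal R_N\ge(1-o(1))\inf_{\beta\in\mathcal A}\mathcal Q(\beta).$$

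*Smoothing.* Let $\beta=\beta_N$ satisfy $\mathcal Q(\beta)\le1$. Let $\bar\beta=d\theta+d\bar u$ be the average of $g_\gamma^*\beta$ over $\mathbb B_{1-2\varepsilon}$. By Jensen's inequality,
$$J(\bar\beta)\le(1-2\varepsilon)^{-n(n+1)}\mathcal Q(\beta).$$
Let $y\in\operatorname{supp}\mu$ and $|y'-y|\le\varepsilon\rho/2$. Then $g_\gamma(y')=g_{\gamma'}(y)$, where $\gamma'$ is obtained by adding $(I+\rho G)(y'-y)/\rho$ to $\gamma_0$. The map $\gamma\mapsto\gamma'$ preserves volume and sends $\mathbb B_{1-2\varepsilon}$ into $\mathbb B_{1-\varepsilon}$. Thus
$$|\bar\beta(y')|\le C\int_{\mathbb B_{1-\varepsilon}}|\beta(g_\gamma y)|\,d\gamma .\tag{11}$$

*Size of the form.* Write $R(\gamma,y)=\langle\beta(g_\gamma y),(I+\rho G)f(y)\rangle-\omega$. For each coordinate vector $e_i$ let
$$\gamma^i(x)=\delta\,\langle f(y),x-y\rangle\,e_i,$$
with $\delta>0$ so small that $|\gamma^i|\le\varepsilon$ for all $y\in\operatorname{supp}\mu$. Since $\gamma^i(y)=0$,
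$$R(\gamma+\gamma^i,y)-R(\gamma,y)=\delta\rho\,|f(y)|^2\,\langle\beta(g_\gamma y),e_i\rangle .$$
With (11), this bounds the oscillation of $\bar u$ on $B(y,\varepsilon\rho/2)$ by
$$C\rho+C|f(y)|^{-2}\int_{\mathbb B_1}|R(\gamma,y)|\,d\gamma .$$
This is bounded in probability, because $\mathcal Q(\beta)\le1$ and $f\ne0$ almost everywhere. Apply Lemma 4 with $e^{-L}=\varepsilon\rho/2$, so that $L\sim\frac12\log N$, and let $\varepsilon\downarrow0$. ∎

### 6.4 Series of finite order

Let $n=3$, and let $\mathcal P_m$ be either of the following spaces:

- polynomials of degree at most $m$ in the Cartesian coordinates;
- polynomials of degree at most $m$ in $\cos\theta,\sin\theta,r,z$, when $(\theta,r,z)$ are cylindrical coordinates and $X$ avoids the axis.

We cut these functions off outside $K$ as needed.

**Theorem 4.** *Assume (A1), (A2) and $n=3$. As $m\to\infty$,*
$$\log m\cdot\inf_{u\in\mathcal P_m}J(u)\to[\,\sigma^2\lambda_u/2,\ c_*\,].$$

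*Remark 4.* The hypotheses and constants are unchanged by a smooth change of coordinates. In fixed rectified coordinates, the series of [1] with both orders at most $m$ lies in $\mathcal P_{2m+1}$.

*Remark 5.* The lower bound does not follow from Theorem 1, since the coefficients are unrestricted. We control the level sets of $u$ instead of its gradient.

**Lemma 6.** *Let $n=3$ and $\alpha>\lambda_s/\lambda_u$. Let $\mathcal N_m$ be the closed $m^{-\alpha}$-neighborhood of the zero set of a nonzero polynomial of degree $O(m)$. Then $\mu(\mathcal N_m)\to0$.*

*Proof.* Choose $d\in(1/\alpha,\lambda_u/\lambda_s)$. We first show that
$$G_\rho=\{x\in\operatorname{supp}\mu:\mu(B(x,\rho))\le\rho^{2+d}\}$$
has measure tending to one as $\rho\to0$.

Write $\rho=e^{-L}$. Take $a,b$ as in Lemma 5 with $\lambda_u(a+b)>1+d$. Take any $\varepsilon>0$ with $(\lambda_u-\varepsilon)(a+b)>1+d$, and the corresponding $\delta$ from (F5).

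Let $x\in E_L$ with $f(x)\ne0$. For $s$ in a fixed short interval, the sets $\Phi_sB(x,\rho)$ stay within $\delta$ of the orbit of $x$ throughout $[-aL,bL]$. In a flow box at $x$, at least $c(x,\delta)/\rho$ of these sets are disjoint, and they all have equal measure. The entropy is $\lambda_u$, so (F5) gives
$$\mu(B(x,\rho))\le C(x,\delta)\,\rho^{1+(\lambda_u-\varepsilon)(a+b)}$$
outside a set of measure $\varepsilon+o(1)$. Since $\varepsilon$ can be arbitrarily small, $\mu(G_\rho)\to1$.

Now let $\rho=m^{-\alpha}$, and note that $\alpha>1$ by (F3). By (F6), a maximal $\rho$-separated subset of $G_\rho\cap\mathcal N_m$ has $O(m\rho^{-2})$ points. Hence
$$\mu(G_\rho\cap\mathcal N_m)=O(m\rho^{d})=O(m^{1-\alpha d})\to0 .\qquad∎$$

*Proof of Theorem 4.* For the upper bound take $u_L$ from Lemma 5 with $L=(1-\varepsilon)\log m$. By (F7), a Cartesian polynomial of degree $\lfloor m/2\rfloor$ approximates it in $C^1(K)$ within $m^{1-k\varepsilon+o(1)}$. This polynomial belongs to both versions of $\mathcal P_m$. Choose $k>2/\varepsilon$ and conclude as in Theorem 1.

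For the lower bound we show that every sequence $u_m\in\mathcal P_m$ has horizon $(1/\lambda_u,1/\lambda_u)$ at scale $L=\log m$. Lemma 3 then finishes the proof.

Say that a level *separates* two points if it lies strictly between their values of $u_m$. The difference of $\chi((u_m-c)/\sqrt L)$ at two points is, in absolute value, the measure of those $v\in[0,1]$ for which $c+v\sqrt L$ separates them. It therefore suffices to prove the following for each $t>1/\lambda_u$ and each sequence of levels $c_m$: with probability tending to one, $c_m$ separates neither of the pairs
$$(\Phi_{tL}q',\Phi_{tL}q),\qquad(\Phi_{-tL}p',\Phi_{-tL}p).$$

We may assume $u_m\not\equiv c_m$. Then $\{u_m=c_m\}\cap K$ lies in the zero set of a nonzero polynomial $P_m$ of degree $O(m)$. In the cylindrical case, write $r^m(u_m-c_m)=Q_1+rQ_2$ with Cartesian polynomials $Q_1,Q_2$, and take $P_m=Q_1^2-r^2Q_2^2$. This is nonzero because $r$ is not a rational function.

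Choose $\alpha\in(\lambda_s/\lambda_u,\,t\lambda_s)$ and define $\mathcal N_m$ from $P_m$ as in Lemma 6.

*The stable pair.* By (F1), the two points are eventually within $m^{-\alpha}$ of each other. If they are separated, the segment joining them meets $\{P_m=0\}$, so $\Phi_{tL}q'\in\mathcal N_m$. This has vanishing probability by Lemma 6 and (3).

*The unstable pair.* Choose $\varepsilon>0$ with $1+2\varepsilon<t\lambda_u$. With probability tending to one, both points lie outside $\mathcal N_m$ and their distance along the leaf is less than $m^{-1-2\varepsilon}$.

Let $B_m$ be the set of $y\in\operatorname{supp}\mu\setminus\mathcal N_m$ that are separated from some $y'\in W^u(y)\setminus\mathcal N_m$ at leaf distance less than $m^{-1-2\varepsilon}$. By (3), it remains to show that $\mu(B_m)\to0$.

Fix a compact unstable arc, slightly enlarged and parametrized by length. Cut it into $O(m^\varepsilon)$ pieces of length at most $m^{-\varepsilon}$. Replace each piece by its Taylor curve of a fixed degree $k>\alpha/\varepsilon$. For large $m$ the error is less than $m^{-\alpha}$.

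Suppose that $y$ and $y'$ as above lie in the same piece. Moving them to the Taylor curve does not cross $\{P_m=0\}$, so the signs of $u_m-c_m$ are preserved. Hence $P_m$ vanishes on the Taylor curve at an intermediate parameter, but does not vanish identically on it. Such a restriction has $O(km)$ zeros.

Thus every point of $B_m$ on the arc has parameter within $m^{-1-2\varepsilon}$ of one of $O(m^{1+\varepsilon})$ zeros or endpoints of pieces. The total length of these points is $O(m^{-\varepsilon})$. By absolute continuity, the conditional measure of $B_m$ tends to zero on almost every leaf. Dominated convergence gives $\mu(B_m)\to0$. ∎

### 6.5 Shape of the optimal phase

**Theorem 5.** *Assume (A1), (A2) and $n=3$. Put $L=\log M$, $a=1/\lambda_s$ and $b=1/\lambda_u$, and define $w_L$ by (6). Suppose that $\|d\theta+du_M\|_{C^0(K)}\le M$ and $LJ(u_M)\to c_*$. Then there are constants $c_M$ such that*
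$$\frac{u_M-w_L-c_M}{\sqrt L}\to0\ \text{ in probability},\qquad\frac{u_M-c_M}{\sqrt L}\Rightarrow N\!\left(0,\ \frac{\sigma^2(a^3+b^3)}{3(a+b)^2}\right).$$

*Remark 6.* The phase $\theta+w_L$ is the average described in sec. IV. Theorem 3 of [1] gives convergence of fitted isochrons for a limit cycle. Here the correction $u_M$ diverges, modulo constants, as the fit improves.

*Proof.* By Lemma 4, $L^{-1/2}u_M\circ\Phi_{tL}$ is future for $t>a$ and past for $t<-b$. By (5), the same holds with $w_L$ in place of $u_M$. Their midpoint therefore has horizon $(a,b)$. Lemma 3, (7) and the parallelogram law give
$$\|\dot u_M-\dot w_L\|_2^2=2J(u_M)+2J(w_L)-4J\Big(\frac{u_M+w_L}2\Big)=o(1/L).$$
Let $c_M$ be a median of $u_M-w_L$, and put $D=(u_M-w_L-c_M)/\sqrt L$. Then $D$ is slow. For fixed $a'>a$ and $b'>b$, integration along the flow gives
$$\|D\circ\Phi_{a'L}-D\circ\Phi_{-b'L}\|_2\to0 .\tag{12}$$

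Suppose that $\mu(D>3\varepsilon)\ge\varepsilon$ along a subsequence. Apply Lemma 2 to $1-\chi(D/\varepsilon)\circ\Phi_{-b'L}$ and $\chi(D/\varepsilon-2)\circ\Phi_{a'L}$. It shows that the difference in (12) exceeds $\varepsilon$ with probability at least $\varepsilon/2-o(1)$, a contradiction. The lower tail is symmetric, so $D\to0$ in probability.

It remains to find the limit law of
$$\frac{w_L}{\sqrt L}=\frac1{a+b}\int_{-a}^bW_t\,dt,\qquad W_t=\frac{S_{tL}}{\sqrt L}.$$
Given finitely many consecutive increments of $W$, shift time so that the last one starts at zero. By (5) and Lemma 2, it is asymptotically independent of the preceding ones. Induction and (A2) show that $W$ converges in finite-dimensional distributions to a two-sided Brownian motion of variance rate $\sigma^2$.

Since $\|W_t-W_s\|_2\le C|t-s|^{1/2}$, Riemann sums approximate the integral in $L^2$, uniformly in $L$. The integral of the limiting motion over $[-a,b]$ is centered Gaussian with variance $\sigma^2(a^3+b^3)/3$. ∎

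## 7. Verification for the Lorenz attractor

**Proposition.** *Consider the Lorenz equations with parameters $(10,28,8/3)$ and the SRB measure of their attractor. Then (A1) and (A2) hold for every smooth angle $\theta$ defined near the attractor with $\omega\ne0$.*

An example is an angle that advances by $2\pi$ during each passage through the usual cross-section.

*Proof.* The attractor exists and carries an ergodic hyperbolic SRB measure [25, 26], which gives (A1). Smooth observables satisfy the central limit theorem with convergence of second moments [27–29]. It remains to prove that $\sigma>0$.

By Theorem A of [29], correlations of $C^\infty$ observables decay faster than every power of $t$. Hence the flow is mixing, and $\|S_t\|_2^2=\sigma^2t+O(1)$.

If $\sigma=0$, the averages $T^{-1}\int_0^TS_s\,ds$ are bounded in $L^2$. Any weak limit point $v$ satisfies $v\circ\Phi_t=v-S_t$. Therefore
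$$e^{i(\theta+v)}\circ\Phi_t=e^{i\omega t}\,e^{i(\theta+v)} .$$
A mixing flow has no such eigenfunction when $\omega\ne0$. ∎
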